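\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{note}{Note}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Min}{Min}

\title{A Trust-Region Method of Optimal Complexity for Set-Valued Maps Given by Finitely Many Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a trust-region descent method for set optimization problems whose objective map consists of $p$ vector-valued functions of class $C^q$, $q\ge2$. Every limit point of its iterates is critical of order $q$, with no regularity or boundedness assumption. If the $q$th derivatives are Lipschitz, the second derivatives are bounded and the objective is bounded below, the method reaches an $\varepsilon$-critical point in $O(\varepsilon^{-(q+1)/q})$ iterations. This bound is independent of $p$, and the method uses no problem constants. For quadratic models it is $O(\varepsilon^{-3/2})$, whereas the trust-region method of Ghosh, Ghosh, Tammer and Zhao can need order $\varepsilon^{-2}$ iterations. We also determine the deterministic evaluation complexity of the problem class up to factors depending only on $q$. It is the scalar complexity plus a doubly logarithmic term that no method can avoid.
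\end{abstract}

\section{Introduction}

This paper concerns the unconstrained minimization, with respect to the lower set-less relation of a cone $K$, of the map
\[
F(x):=\{f^1(x),\dots,f^p(x)\},\qquad x\in\R^n,
\]
where $f^1,\dots,f^p:\R^n\to\R^m$ are $q$ times continuously differentiable and $q\ge2$.

Ghosh, Ghosh, Tammer and Zhao \cite{GGTZ} introduced a trust-region method for this problem with $q=2$. Their main theorem assumes a bounded level set, functions bounded below, and bounded first and second derivatives. It also assumes that every limit point $\bar x$ of the iterates is \emph{regular}: all weakly minimal elements of $F(\bar x)$ are minimal, and the number of minimal elements of $F(x)$ is constant near $\bar x$. The conclusion is that a subsequence converges to a $K$-critical point. This is a first-order property, and no rate is given. We show that the same derivative information yields second-order criticality of all limit points, together with the best possible rate.

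\subsection{Related work}

Derivative-based methods for this problem began with the steepest descent method of Bouza et al.\ \cite{BQT}, who introduced partition sets and regularity. Newton \cite{Newton} and nonmonotone trust-region \cite{Nonmon} methods followed. First-order convergence results without regularity are reported for conjugate gradient methods in \cite{CG,HZ} and for proximal gradient methods by Raushan et al.\ \cite{Prox}. The latter paper obtains the rate $O(1/\sqrt k)$, that is, $O(\varepsilon^{-2})$ iterations. This is the best bound we know of for the general nonconvex problem.

For one scalar function, $O(\varepsilon^{-3/2})$ iterations suffice for cubic regularization \cite{NP} and for a modified trust-region method \cite{CRS}. Birgin et al.\ \cite{BGMST} obtained $O(\varepsilon^{-(q+1)/q})$ with models of degree $q$, and Carmon et al.\ \cite{CDHS} proved this optimal. Regularization methods have been extended to one vector-valued function in \cite{CDM,GGM,Cubic}. For nonsmooth composite functions, Cartis et al.\ \cite{CGT} define high-order criticality through global minimization of a model over a ball. Drusvyatskiy et al.\ \cite{DIL} use Ekeland's principle \cite{Ekeland} to show that a short model step implies the existence of a nearly stationary point close by. Higher-order composite models are studied in \cite{NN}.

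\subsection{Motivation}

The usual proofs of the exponent $3/2$ bound the criticality measure at the new iterate by the squared length of the step. For $p>1$ this argument breaks down. The measure depends on which values $f^i(x)$ are minimal, and an arbitrarily small model error can change that. The measure is discontinuous, so a nearly critical point close to an iterate does not make the iterate nearly critical. Section~\ref{sec:opt} shows that this difficulty has an unavoidable cost, which turns out to be very small.

\subsection{Contributions}

Let $\chi$ be the first-order criticality measure defined in \eqref{eq:chi} below.

\begin{itemize}
\item Algorithm~\ref{alg} finds an iterate with $\chi\le\varepsilon$ in
$O\big(\Gamma L^{1/q}\varepsilon^{-(q+1)/q}+\log^2(1/\varepsilon)\big)$ iterations as $\varepsilon\to0$ (Theorem~\ref{thm:rate}). Here $\Gamma$ bounds the total decrease and $L$ is a Lipschitz constant of the $q$th derivatives. The same iterate is approximately critical of order $q$. The bound does not involve $n$, $m$, $p$ or $K$, and the method adapts to H\"older smoothness.

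\item Under $C^q$ smoothness alone, every limit point is $K$-critical of order $q$ (Theorem~\ref{thm:global}). For $q=2$, this has weaker hypotheses and a stronger conclusion than the main theorem of \cite{GGTZ}.

\item If the second derivatives are bounded by $M$, the deterministic evaluation complexity of the problem class is
\[
\Theta\Big(\Gamma L^{1/q}\varepsilon^{-(q+1)/q}+\log\log\big(ML^{-1/q}\varepsilon^{-(q-1)/q}\big)\Big)
\]
(Theorem~\ref{thm:opt}). The lower bound for the first term is that of \cite{CDHS}. The second term is absent for a single smooth function.
\end{itemize}

These results require a change of algorithm, as Examples~\ref{ex:slow} and~\ref{ex:fail} show. As in \cite{GGTZ}, each step solves a nonconvex subproblem globally. Ours involves all $p$ models and can be more expensive. All bounds count iterations and evaluations, not arithmetic operations.

\subsection{Organization}

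Section~\ref{sec:pre} fixes the notation and the notions of criticality. Section~\ref{sec:alg} constructs the method, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:opt} contains the comparison with \cite{GGTZ} and the optimality result. Section~\ref{sec:fut} lists open questions.

\section{Preliminaries and Terminologies}\label{sec:pre}

Vector norms are Euclidean, derivatives carry the induced operator norms, and $[p]:=\{1,\dots,p\}$. The cone $K\subset\R^m$ is closed, convex, pointed and solid, with dual cone $K^*$. We write $\mathcal A\preceq^l_K\mathcal B$ if $\mathcal B\subseteq\mathcal A+K$, and $\mathcal A\prec^l_K\mathcal B$ if $\mathcal B\subseteq\mathcal A+\inte K$. A point $\bar x$ is \emph{locally weakly minimal} if no $x$ near $\bar x$ has $F(x)\prec^l_KF(\bar x)$.

The oriented distance to $-K$ is
\[
\Delta(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,\R^m\setminus(-K)).
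\]

\begin{lemma}[\cite{Zaf}]\label{lem:Delta}
The function $\Delta$ is $1$-Lipschitz, positively homogeneous and subadditive. Moreover, $\{\Delta\le0\}=-K$ and $\{\Delta<0\}=-\inte K$.
\end{lemma}

Let $v_1,\dots,v_{\omega(x)}$ be the elements of
\[
\Min(F(x),K):=\{v\in F(x):(v-K)\cap F(x)=\{v\}\}.
\]
Since $F(x)$ is finite, each of its elements lies in some $v_\nu+K$.

\begin{definition}[\cite{BQT,GGTZ}]
The \emph{partition set} at $x$ is $P_x:=\prod_{\nu=1}^{\omega(x)}\{i:f^i(x)=v_\nu\}$. The point $x$ is \emph{$K$-critical} if no $a\in P_x$ and $d\in\R^n$ satisfy $\nabla f^{a_\nu}(x)^\top d\in-\inte K$ for all $\nu$.
\end{definition}

Thus $x$ is $K$-critical exactly when the nonnegative number
\begin{equation}\label{eq:chi}
\chi(x):=-\min_{a\in P_x}\ \min_{\|d\|\le1}\ \max_{\nu\in[\omega(x)]}\Delta\big(\nabla f^{a_\nu}(x)^\top d\big)
\end{equation}
vanishes. We call $x$ \emph{$\varepsilon$-critical} if $\chi(x)\le\varepsilon$. For $m=1$ and $K=\R_+$, $\chi(x)$ is the largest gradient norm among the functions attaining $\min_if^i(x)$.

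To compare values of $F$ we use, with its sign reversed, a known scalarization of the lower set-less relation \cite{Ha,JNV}, together with a potential:
\[
D(x,y):=-\max_{i\in[p]}\min_{i'\in[p]}\Delta\big(f^{i'}(y)-f^i(x)\big),\qquad \Phi(x):=\min_{i\in[p]}\Delta(f^i(x)).
\]
Both functions are continuous. By Lemma~\ref{lem:Delta}, $D(x,y)>0$ means $F(y)\prec^l_KF(x)$, and $D(x,y)\ge0$ means $F(y)\preceq^l_KF(x)$.

\begin{lemma}\label{lem:D}
For all $x,y,z\in\R^n$:
\begin{enumerate}[(i)]
\item $D(x,z)\ge D(x,y)+D(y,z)$;
\item $\Phi(x)-\Phi(y)\ge D(x,y)$, and $D(x,x)=0$;
\item $D(x,y)\ge-\max_\nu\Delta(f^{a_\nu}(y)-f^{a_\nu}(x))$ for every $a\in P_x$;
\item there is $d$ with $\|d\|\le1$ such that, for all $t>0$,
\[
D(x,x+td)\ge t\chi(x)-\max_i\|f^i(x+td)-f^i(x)-t\nabla f^i(x)^\top d\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $i$, choose $i'$ with $\Delta(f^{i'}(y)-f^i(x))\le-D(x,y)$, and then $i''$ with $\Delta(f^{i''}(z)-f^{i'}(y))\le-D(y,z)$. Subadditivity gives (i).

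If $i$ attains $\Phi(x)$, the same choice gives $\Phi(y)\le\Delta(f^{i'}(y))\le\Phi(x)-D(x,y)$. In particular $D(x,x)\le0$. Taking $i'=i$ in the definition gives $D(x,x)\ge0$. This proves (ii).

For (iii), given $i$, choose $\nu$ with $f^i(x)\in f^{a_\nu}(x)+K$. Then $\Delta(f^{a_\nu}(y)-f^i(x))\le\Delta(f^{a_\nu}(y)-f^{a_\nu}(x))$. For (iv), apply (iii) to a pair $(a,d)$ attaining \eqref{eq:chi}, and use that $\Delta$ is $1$-Lipschitz.
\end{proof}

\begin{definition}
A point $\bar x$ is \emph{$K$-critical of order $q$} if
\[
\limsup_{0\ne u\to0}\frac{D(\bar x,\bar x+u)}{\|u\|^q}\le0.
\]
\end{definition}

Locally weakly minimal points are $K$-critical of every order, and each order implies the lower ones. The first two orders give the familiar necessary conditions.

\begin{proposition}\label{prop:crit}
If $\bar x$ is $K$-critical of order $1$, it is $K$-critical. Suppose it is $K$-critical of order $2$, and let $a\in P_{\bar x}$ and $d\in\R^n$ satisfy $\nabla f^{a_\nu}(\bar x)^\top d\in-K$ for all $\nu$. Then there are $\mu_\nu\in K^*$, not all zero, with
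\[
\sum_\nu\nabla f^{a_\nu}(\bar x)\mu_\nu=0,\qquad \sum_\nu\mu_\nu^\top\nabla^2f^{a_\nu}(\bar x)[d,d]\ge0.
\]
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{lem:D}(iv) as $t\downarrow0$.

For the second, put $y_\nu(v):=\nabla f^{a_\nu}(\bar x)^\top v+\frac12\nabla^2f^{a_\nu}(\bar x)[d,d]$. Suppose that some $v$ has $y_\nu(v)\in-\inte K$ for all $\nu$. For $u=td+t^2v$, Taylor's formula and Lemma~\ref{lem:Delta} give
\[
\Delta\big(f^{a_\nu}(\bar x+u)-f^{a_\nu}(\bar x)\big)\le t^2\Delta(y_\nu(v))+o(t^2).
\]
By Lemma~\ref{lem:D}(iii), $D(\bar x,\bar x+u)\ge ct^2$ for some $c>0$ and all small $t>0$. Since $\|u\|=O(t)$, this contradicts criticality of order $2$. Hence the affine set $\{(y_\nu(v))_\nu:v\in\R^n\}$ misses the open convex cone $(-\inte K)^{\omega(\bar x)}$. Separation gives $\mu_\nu\in K^*$, not all zero, with $\sum_\nu\mu_\nu^\top y_\nu(v)\ge0$ for every $v$. This is the assertion.
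\end{proof}

\section{Trust-region method for set optimization}\label{sec:alg}

\subsection{Choice of the model}

Let $T^i_x(s)$ be the Taylor polynomial of degree $q$ of $s\mapsto f^i(x+s)$, including the constant term. The \emph{predicted reduction} is
\[
R_x(s):=-\max_{i\in[p]}\min_{i'\in[p]}\Delta\big(T^{i'}_x(s)-f^i(x)\big).
\]
Then $R_x(0)=0$. Since $\Delta$ is $1$-Lipschitz,
\begin{equation}\label{eq:err}
|D(x,x+s)-R_x(s)|\le\max_i\|f^i(x+s)-T^i_x(s)\|.
\end{equation}
As in composite optimization \cite{CGT}, only the smooth parts are approximated. The model therefore sees functions that are about to become minimal. Nearly active pieces are used for a similar purpose in \cite{PRA}.

\subsection{Choice of the trust-region step}

For a radius $r>0$ and a penalty $\lambda>0$, the step is a solution of
\begin{equation}\label{eq:sub}
\max_{\|s\|\le r}\ R_x(s)-\lambda\|s\|.
\end{equation}
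The penalty is the one in Ekeland's principle. Unlike a higher power of the norm, it obeys the triangle inequality, which we shall combine with Lemma~\ref{lem:D}(i). Comparison with $s=0$ shows that every solution satisfies
\begin{equation}\label{eq:pred}
R_x(s)\ge\lambda\|s\|.
\end{equation}

\subsection{Calculation of reduction ratio}

Let $s_k$ solve \eqref{eq:sub} for $(x,r,\lambda)=(x_k,\Omega_k,\lambda_k)$. We use one ratio for the whole set:
\begin{equation}\label{eq:rho}
\rho_k:=\frac{D(x_k,x_k+s_k)}{R_{x_k}(s_k)}\quad\text{if }s_k\ne0,\qquad \rho_k:=1\quad\text{if }s_k=0.
\end{equation}
Fix $\eta\in(0,9/10]$. Iteration $k$ is \emph{accepted} if $\rho_k\ge\eta$ and \emph{rejected} otherwise. An accepted iteration is \emph{long} if $\|s_k\|>\Omega_k/4$ and \emph{short} otherwise.

\subsection{Trust-region radius update}\label{sec:update}

The available radii are $r_j:=2^{-j}\Omega_{\max}$, $j\ge0$. The method keeps a \emph{level} $j_k$, a \emph{threshold} $J_k$, a counter $c_k$ and a tolerance $\varepsilon_k$, and sets
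\begin{equation}\label{eq:par}
\Omega_k:=r_{j_k},\qquad \lambda_k:=\varepsilon_k\big(2-2^{-\max\{j_k-J_k,\,0\}}\big)\in[\varepsilon_k,2\varepsilon_k).
\end{equation}
The radius $r_{J_k}$ is the current guess of the scale at which the models are accurate. Below this scale, the penalty rises as the radius falls. If the guess is right, the rise forces a short step to be followed by another short step.

To \emph{restart} means to set $j_{k+1}=c_{k+1}=0$. Exactly one of the following cases applies at each iteration. Variables that are not mentioned keep their values.

\begin{description}
\item[Case 1.] The iteration is long and $j_k\le J_k$. If $c_k<j_k$, set $c_{k+1}=c_k+1$. Otherwise restart.
\item[Case 2.] The iteration is long with $j_k>J_k$, or rejected with $j_k\ge J_k$. Set $J_{k+1}=J_k+1$ and restart.
\item[Case 3.] The iteration is short, $j_k\ge J_k$, $\Omega_k\le\varepsilon_k$ and $\chi(x_{k+1})\le3\varepsilon_k$. Record $x_{k+1}$, set $\varepsilon_{k+1}=\varepsilon_k/2$ and restart.
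\item[Case 4.] None of the above holds. Set $j_{k+1}=j_k+1$ and $c_{k+1}=0$.
\end{description}

Resetting the radius is a classical device \cite{FMS}. Doing so after every accepted step could cost a logarithmic factor, and the counter prevents this.

\subsection{Stopping condition}

Denote the points recorded in Case~3 by $z_0,z_1,\dots$. Then $\chi(z_\ell)\le3\cdot2^{-\ell}\varepsilon_0$, so one may stop as soon as this bound is small enough. The quantity $\theta$ tested in \cite{GGTZ} satisfies $|\theta(x)|\le\Omega_{\max}\chi(x)$ and is then small as well. For the analysis we let the method run forever.

\begin{algo}[Trust-region method with a rising penalty]\label{alg}\leavevmode
\begin{enumerate}[1:]
\item \emph{Initialization.} Choose $x_0\in\R^n$, $\Omega_{\max}>0$, $\varepsilon_0>0$ and $\eta\in(0,9/10]$. Set $k=j_0=J_0=c_0=0$.
\item \emph{Step.} Define $\Omega_k,\lambda_k$ by \eqref{eq:par}. Let $s_k$ solve \eqref{eq:sub} for $(x_k,\Omega_k,\lambda_k)$.
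\item \emph{Acceptance.} Compute $\rho_k$ by \eqref{eq:rho}. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise.
\item \emph{Update.} Apply the appropriate case of Section~\ref{sec:update}, increase $k$ by one and return to Step~2.
\end{enumerate}
\end{algo}

\subsection{Well-definedness of Algorithm~\ref{alg}}

Problem \eqref{eq:sub} has a solution by compactness. By \eqref{eq:pred}, the denominator in \eqref{eq:rho} is positive when $s_k\ne0$. Each iteration evaluates the functions and their derivatives at no more than one new point. By \eqref{eq:pred} and Lemma~\ref{lem:D}(ii),
\begin{equation}\label{eq:desc}
\Phi(x_k)-\Phi(x_{k+1})\ge D(x_k,x_{k+1})\ge\eta\varepsilon_k\|x_{k+1}-x_k\|\qquad\text{for all }k.
\end{equation}
Hence $F(x_{k+1})\prec^l_KF(x_k)$ whenever $x_{k+1}\ne x_k$.

The restarts divide the iterations into \emph{sweeps}. The update rule gives the following facts directly.
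\begin{enumerate}[(S1)]
\item Within a sweep, $\varepsilon_k$ and $J_k$ are constant. The level starts at $0$ and changes only in Case~4.
\item A sweep has at most $j+1$ iterations at level $j$. If it ends by Case~1 at level $j$, it contains at least $j+1$ iterations of Case~1.
\item An iteration of Case~4 with $j_k\ge J_k$ is short. A sweep has at most one iteration at each level $j>J_k$.
\end{enumerate}

\section{Global convergence analysis}\label{sec:conv}

The quantitative results use two assumptions. Theorem~\ref{thm:global} needs neither.

\begin{assumption}\label{as:smooth}
There are $L,M>0$ and $\alpha\ge1$ such that
\begin{equation}\label{eq:smooth}
\|f^i(x+u)-T^i_x(u)\|\le L\|u\|^{1+\alpha},\qquad
\|f^i(x+u)-f^i(x)-\nabla f^i(x)^\top u\|\le M\|u\|^2
\end{equation}
for every iterate $x$, every $i\in[p]$ and all $\|u\|\le\Omega_{\max}$.
\end{assumption}

\begin{assumption}\label{as:below}
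There is $\Gamma<\infty$ with $\Phi(x_0)-\Phi(x_k)\le\Gamma$ for all $k$.
\end{assumption}

If the second derivatives are bounded by $M$ and the $q$th derivatives are $L$-Lipschitz, Assumption~\ref{as:smooth} holds with $\alpha=q$. For H\"older exponent $\vartheta$ it holds with $\alpha=q-1+\vartheta$. If the iterates are bounded, it holds automatically with $\alpha=q-1$ and some $L,M$.

\begin{lemma}\label{lem:short}
Let $s$ solve \eqref{eq:sub} with $\|s\|\le r/4$, and put $x^+:=x+s$. Suppose \eqref{eq:smooth} holds at $x$ and at $x^+$ for $\|u\|\le r$. Then:
\begin{enumerate}[(i)]
\item $D(x^+,y)\le\lambda\|y-x^+\|+2Lr^{1+\alpha}$ whenever $\|y-x^+\|\le3r/4$;
\item $\chi(x^+)\le\lambda+Mr/2+4Lr^\alpha$;
\item if $0<r'\le r/2$ and $\lambda'>\lambda$, every solution $s'$ of \eqref{eq:sub} for $(x^+,r',\lambda')$ satisfies
\[
\|s'\|\le\frac{3Lr^{1+\alpha}}{\lambda'-\lambda}.
\]
\end{enumerate}
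\end{lemma}

\begin{proof}
In (i) we have $\|y-x\|\le r$. Lemma~\ref{lem:D}(i), \eqref{eq:err} and the optimality of $s$ give
\begin{align*}
D(x^+,y)&\le D(x,y)-D(x,x^+)\le R_x(y-x)-R_x(s)+2Lr^{1+\alpha}\\
&\le\lambda(\|y-x\|-\|s\|)+2Lr^{1+\alpha}\le\lambda\|y-x^+\|+2Lr^{1+\alpha}.
\end{align*}
For (ii), combine (i) with Lemma~\ref{lem:D}(iv) at $x^+$ and $t=r/2$. This gives $t\chi(x^+)-Mt^2\le\lambda t+2Lr^{1+\alpha}$, and we divide by $t$. For (iii), use \eqref{eq:pred}, \eqref{eq:err} and (i):
\[
\lambda'\|s'\|\le R_{x^+}(s')\le D(x^+,x^++s')+Lr^{1+\alpha}\le\lambda\|s'\|+3Lr^{1+\alpha}.\qedhere
\]
\end{proof}

For $\varepsilon>0$ define
\[
\delta(\varepsilon):=\min\Big\{\Omega_{\max},\ \frac12\Big(\frac{\varepsilon}{48L}\Big)^{1/\alpha}\Big\},\qquad
N(\varepsilon):=\Big\lceil\log_2\frac{\Omega_{\max}}{\min\{\varepsilon,\ \varepsilon/M,\ \delta(\varepsilon)\}}\Big\rceil .
\]
The function $\delta$ is nondecreasing, and $N$ is nonnegative and nonincreasing.

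\begin{lemma}\label{lem:levels}
Under Assumption~\ref{as:smooth}, $r_{J_k}\ge\delta(\varepsilon_k)$ and $\max\{j_k,J_k\}\le N(\varepsilon_k)$ for all $k$.
\end{lemma}

\begin{proof}
We first show that Case~2 can occur at iteration $k$ only if $Lr_{J_k}^\alpha>\varepsilon_k/48$. Suppose it occurs with $Lr_J^\alpha\le\varepsilon_k/48$, where $J:=J_k$. Since $j_k\ge J$, \eqref{eq:err} and \eqref{eq:pred} give
\[
|D(x_k,x_k+s_k)-R_{x_k}(s_k)|\le\varepsilon_k\|s_k\|/48\le R_{x_k}(s_k)/48 .
\]
So the iteration is accepted. It must therefore be long, with $j_k>J$. By (S1) and (S3), iteration $k-1$ belongs to the same sweep and is short, at level $j:=j_k-1\ge J$. We have $\lambda_k-\lambda_{k-1}=2^{J-j-1}\varepsilon_k$. Since $\alpha\ge1$, we also have $Lr_j^\alpha\le2^{J-j}\varepsilon_k/48$. Lemma~\ref{lem:short}(iii) now yields
\[
\|s_k\|\le\frac{3r_j\,2^{J-j}\varepsilon_k/48}{2^{J-j-1}\varepsilon_k}=\frac{r_j}{8}=\frac{\Omega_k}{4},
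\]
so the iteration is not long. This is a contradiction.

Thus $r_{J_{k+1}}=r_{J_k}/2>\delta(\varepsilon_k)$ whenever the threshold increases. Since $r_{J_0}=\Omega_{\max}$ and $\varepsilon_k$ is nonincreasing, induction gives $r_{J_k}\ge\delta(\varepsilon_k)$. In particular $J_k\le N(\varepsilon_k)$.

To bound $j_k$, it suffices by (S1) to exclude Case~4 when $j_k=N(\varepsilon_k)$. Such an iteration has $j_k\ge J_k$, so it is short by (S3). It also has $\Omega_k\le\varepsilon_k$, and Lemma~\ref{lem:short}(ii) gives
\[
\chi(x_{k+1})\le2\varepsilon_k+\varepsilon_k/2+\varepsilon_k/12<3\varepsilon_k .
\]
Hence it belongs to Case~3, not Case~4.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:smooth} and~\ref{as:below} hold. Let $\ell\ge0$ be an integer, $\varepsilon:=2^{-\ell}\varepsilon_0$ and $N:=N(\varepsilon)$. Then Algorithm~\ref{alg} records $z_\ell$ after at most
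\begin{equation}\label{eq:count}
\frac{8\Gamma}{\eta\,\varepsilon\,\delta(\varepsilon)}+(N+1)(N+\ell+1)
\end{equation}
iterations. This point satisfies $\chi(z_\ell)\le3\varepsilon$ and
\begin{equation}\label{eq:cert}
\max_{\|u\|\le t}D(z_\ell,z_\ell+u)\le5\varepsilon t\qquad\text{whenever }\varepsilon\le t\le\delta(\varepsilon)/2 .
\end{equation}
\end{theorem}

\begin{proof}
The iterations with $\varepsilon_k\ge\varepsilon$ form a union of sweeps. By Lemma~\ref{lem:levels} their levels are at most $N$, so each of these sweeps is finite by (S2). Let $n_1,\dots,n_4$ count these iterations according to their case.

An iteration of Case~1 has $\|s_k\|>r_{J_k}/4\ge\delta(\varepsilon)/4$. Summing \eqref{eq:desc} gives $n_1\le4\Gamma/(\eta\varepsilon\delta(\varepsilon))$. Case~2 raises the threshold and keeps the tolerance, so $n_2\le N$ by Lemma~\ref{lem:levels}. Case~3 halves the tolerance, so $n_3\le\ell+1$.

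A sweep ending at level $j$ contains exactly $j\le N$ iterations of Case~4. If it ends by Case~1, it contains more than $j$ iterations of Case~1 by (S2). Therefore $n_4\le n_1+N(n_2+n_3)$, and
\[
n_1+n_2+n_3+n_4\le2n_1+(N+1)(n_2+n_3),
\]
which is at most \eqref{eq:count}. The last of these finitely many iterations lowers the tolerance from $\varepsilon$ to $\varepsilon/2$. It records $z_\ell$, and $\chi(z_\ell)\le3\varepsilon$.

It remains to prove \eqref{eq:cert}. Let the sweep that records $z_\ell$ have threshold $J$ and last level $j^*$. Given $t$, let $j$ be the largest integer with $r_j\ge2t$. Since
\[
r_J\ge\delta(\varepsilon)\ge2t>\varepsilon\ge r_{j^*},
\]
we have $J\le j<j^*$. Also $r_j<4t\le2\delta(\varepsilon)$, so $Lr_j^\alpha\le\varepsilon/48$.

By (S3), the sweep left level $j$ by a short step, arriving at some point $x^+$. It then took one short step at each of the levels $j+1,\dots,j^*$. Hence $\|z_\ell-x^+\|\le r_j/4$. Moreover $D(x^+,z_\ell)\ge0$, by \eqref{eq:desc} and Lemma~\ref{lem:D}(i). If $\|y-z_\ell\|\le t$, then
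\[
\|y-x^+\|\le t+r_j/4\le\min\{2t,\ 3r_j/4\}.
\]
Lemmas~\ref{lem:D}(i) and~\ref{lem:short}(i) give
\[
D(z_\ell,y)\le D(x^+,y)\le2\varepsilon\cdot2t+2\cdot\frac{\varepsilon}{48}\cdot4t\le5\varepsilon t.\qedhere
\]
\end{proof}

\begin{note}
For small $\varepsilon$, the bound \eqref{eq:count} equals
\[
\frac{16}{\eta}\,(48L)^{1/\alpha}\,\Gamma\,\varepsilon^{-(\alpha+1)/\alpha}+O\big(\log^2(1/\varepsilon)\big).
\]
For $q=\alpha=2$ this is $O(\varepsilon^{-3/2})$. In that case \eqref{eq:cert} with $t=\delta(\varepsilon)/2$ says that no step of length at most $t$ improves $F(z_\ell)$ by more than $O(\sqrt{L\varepsilon})\,t^2$. For $m=p=1$ and $K=\R_+$, this gives the usual condition $\lambda_{\min}(\nabla^2f^1(z_\ell))\ge-O(\sqrt{L\varepsilon})$.
\end{note}

\begin{theorem}\label{thm:global}
Let $f^1,\dots,f^p$ be of class $C^q$, $q\ge2$. Every limit point of a sequence $\{x_k\}$ generated by Algorithm~\ref{alg} is $K$-critical of order $q$, and in particular $K$-critical. Limit points exist if $\{x:F(x)\preceq^l_KF(x_0)\}$ is bounded.
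\end{theorem}

\begin{proof}
The last claim follows from \eqref{eq:desc}. Let $\bar x$ be a limit point. The nonincreasing sequence $\Phi(x_k)$ converges to $\Phi(\bar x)$. So Assumption~\ref{as:below} holds, and
\begin{equation}\label{eq:zero}
D(x_k,x_{k+1})\to0 .
\end{equation}

\emph{Step 1: $\varepsilon_k\to0$.} Otherwise $\varepsilon_k$ is bounded away from zero, and \eqref{eq:desc} gives $\sum_k\|x_{k+1}-x_k\|<\infty$. The iterates are then bounded, so Assumption~\ref{as:smooth} holds with $\alpha=q-1$. By Theorem~\ref{thm:rate} every $z_\ell$ is recorded, a contradiction. Thus Case~3 occurs infinitely often, and every sweep is finite.

\emph{Step 2: $\bar x$ is the limit of a subsequence with bounded levels.} Take a subsequence $x_k\to\bar x$. If its levels have a bounded subsequence, we are done. Otherwise $j_k\to\infty$ along it. Let $k'$ be the first index of the sweep following the one that contains $k$. Then $j_{k'}=0$, and (S2) gives
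\[
\|x_{k'}-x_k\|\le\sum_{j\ge j_k}(j+1)r_j\to0 .
\]
In either case there are an infinite index set $\mathcal I$ and an integer $\bar j$ such that $x_k\to\bar x$ and $j_k\le\bar j$ along $\mathcal I$.

\emph{Step 3: criticality.} Suppose there are $c>0$ and arbitrarily small $u\ne0$ with $D(\bar x,\bar x+u)\ge c\|u\|^q$. Uniform continuity of the $q$th derivatives on compact sets gives
\[
e(t):=\sup\big\{\|f^i(x+s)-T^i_x(s)\|:\ i\in[p],\ \|x-\bar x\|\le1,\ \|s\|\le t\big\}=o(t^q).
\]
For such a $u$, let $j$ satisfy $r_j/2<\|u\|\le r_j$, and put $\gamma:=D(\bar x,\bar x+u)\ge c\,2^{-q}r_j^q$. Fix $u$ so small that $j\ge\bar j$ and $e(r_j)\le\gamma/20$. By \eqref{eq:err}, the continuity of $D$ and Step~1, all large $k\in\mathcal I$ satisfy
\[
\|x_k-\bar x\|\le1,\qquad R_{x_k}(u)-2\varepsilon_k\|u\|\ge\gamma/2 .
\]

Fix such a $k$, and consider any $h\ge k$ with $x_h=x_k$ and $j_h\le j$. The vector $u$ is feasible in iteration $h$, and $\lambda_h\le2\varepsilon_k$. Hence $R_{x_h}(s_h)\ge\gamma/2$. If $j_h=j$, it follows that
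\[
\rho_h\ge1-\frac{e(r_j)}{\gamma/2}\ge\frac9{10}\ge\eta ,
\]
so the iteration is accepted.

Now let $h$ be the first accepted iteration with $h\ge k$, which exists by Step~1. A rejected iteration keeps the point and raises the level by at most one, and none can occur at $x_k$ at level $j$. So $x_h=x_k$ and $j_h\le j$, whence $D(x_h,x_{h+1})\ge\eta\gamma/2$. As $k$ is arbitrarily large, this contradicts \eqref{eq:zero}.

Thus $\bar x$ is $K$-critical of order $q$. By Proposition~\ref{prop:crit} it is $K$-critical.
\end{proof}

\section{Worst-case performance}\label{sec:opt}

\subsection{Comparison with the existing trust-region method}

The method of \cite{GGTZ} chooses $a\in P_{x_k}$ and $\|s\|\le\Omega_k$ to minimize
\[
\max_\nu\max\Big\{\Delta\big(\nabla f^{a_\nu}(x_k)^\top s+\tfrac12\nabla^2f^{a_\nu}(x_k)[s,s]\big),\ \Delta\big(\nabla f^{a_\nu}(x_k)^\top s\big)\Big\}.
\]
We run it without its stopping test and with the parameters used in \cite{GGTZ}. Thus $\Omega_0=1$, a step is accepted if all its reduction ratios are at least $10^{-3}$, and an accepted step has $\Omega_{k+1}>0.9\,\Omega_k$. The radius does not shrink if all ratios are at least $0.75$.

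\begin{example}[Slow convergence]\label{ex:slow}
Let $n=m=1$, $K=\R_+$, $x_0=0$, $h=p^{-1/2}$ and
\[
f^i(x)=\tfrac12(x-ih)^2-ih^2,\qquad i\in[p].
\]
Every point is regular, all second derivatives equal $1$, and $\Phi(0)-\inf\Phi\le1$. For $0\le k<p$,
\[
f^i(kh)=h^2\big(\tfrac12(i-k-1)^2-k-\tfrac12\big),
\]
so only $f^{k+1}$ is minimal at $kh$. The step is $h$ and the ratio is $1$. Hence $x_k=kh$ and $\chi(x_k)=p^{-1/2}$ for all $k<p$. No bound $o(\varepsilon^{-2})$ that is uniform in $p$ can hold for this method.
\end{example}

\begin{example}[A noncritical limit]\label{ex:fail}
Let $n=1$, $K=\R^2_+$ and $x_0=1/2$. On $[-1,1]$ put
\[
f^1(x)=(x,x),\qquad f^2(x)=(x^4,1+x^4).
\]
Extend each component smoothly so that it equals $|x|$ for large $|x|$. All boundedness assumptions of \cite{GGTZ} then hold. For $0<x\le1/2$ both values are minimal, and the step minimizes $\max\{s,\ 4x^3s+6x^2s^2\}$. The unique minimizer is $s=-x/3$. Its two ratios in the sense of \cite{GGTZ} are $1/\sqrt2$ and $65/(54\sqrt2)$. By induction the radius is never binding, and $x_k=\frac12(2/3)^k\to0$. At $0$ only $f^1(0)$ is minimal, so $\chi(0)=1$, although $\chi(x_k)=4x_k^3\to0$.
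\end{example}

\subsection{Optimal evaluation complexity}

Let $\mathcal F_q(\Gamma,L,M)$ be the class of all problems, with arbitrary $n,m,p,K$, in which the $q$th derivatives are $L$-Lipschitz, the second derivatives are bounded by $M$, and $\Phi(0)-\inf\Phi\le\Gamma$.

A \emph{query} at $x$ returns the values and the derivatives up to order $q$ of all the $f^i$. A deterministic method chooses each query from the previous answers, and may know $n,m,p,K,\Gamma,L,M,\varepsilon$. Let $Q$ be the least integer such that some deterministic method has an $\varepsilon$-critical point among its first $Q$ queries on every problem in the class. Put
\[
G:=\Gamma L^{1/q}\varepsilon^{-(q+1)/q},\qquad \kappa:=ML^{-1/q}\varepsilon^{-(q-1)/q}.
\]

We use the following scalar result.

\begin{lemma}[{\cite[Theorem 1, its proof, and Lemma 3]{CDHS}}]\label{lem:CDHS}
There are $c'_q,C'_q>0$ with the following property. For all $\Gamma,L,\varepsilon>0$ and every deterministic method, there are a dimension $n$ and a smooth $f:\R^n\to\R$ on which the method needs at least $c'_qG$ queries to reach $\|\nabla f\|\le\varepsilon$. The function has an $L$-Lipschitz $q$th derivative and satisfies $f(0)-\inf f\le\Gamma$ and $\|\nabla^2f\|\le C'_qL^{1/q}\varepsilon^{(q-1)/q}$.
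\end{lemma}

The Hessian bound is read off from the construction in \cite{CDHS}. There $f(x)=\varepsilon\tau\bar f(U^\top x/\tau)$, where $U$ has orthonormal columns, $\tau$ is a $q$-dependent multiple of $(\varepsilon/L)^{1/q}$, and $\|\nabla^2\bar f\|$ is bounded by an absolute constant.

\begin{theorem}\label{thm:opt}
For each $q\ge2$ there are $c_q,C_q,A_q>0$ such that, whenever $G,\kappa\ge A_q$,
\[
c_q\,(G+\log\log\kappa)\ \le\ Q\ \le\ C_q\,(G+\log\log\kappa).
\]
The lower bound already holds for $m=1$, where every point is regular.
\end{theorem}

\begin{proof}
Replace $f^i(x)$ by $f^i(\tau x)/(\varepsilon\tau)$ with $\tau=(\varepsilon/L)^{1/q}$. We may then assume $\varepsilon=L=1$, $\Gamma=G$ and $M=\kappa$. The inequalities \eqref{eq:smooth} hold everywhere with $\alpha=q$.

\emph{Upper bound.} When the constants are known, the radii can fall much faster than in Algorithm~\ref{alg}. Put
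\[
\hat r_j:=2^{-2^j}/12,\qquad \hat\lambda_j:=(2-2^{-j})/3 .
\]
Then $\hat r_{j+1}=12\hat r_j^2\le\hat r_j/2$ and $\hat\lambda_{j+1}-\hat\lambda_j=2^{-j-1}/3\ge4\hat r_j$.

Starting at $0$, take steps solving \eqref{eq:sub} with $(\hat r_0,\hat\lambda_0)=(1/24,1/3)$, up to and including the first step of length at most $\hat r_0/4$. By \eqref{eq:err} and \eqref{eq:pred}, each earlier step $s$ lowers $\Phi$ by at least
\[
\|s\|/3-\|s\|^3\ge\|s\|/4\ge1/384 .
\]
So there are at most $384G$ earlier steps.

Next take one step with $(\hat r_j,\hat\lambda_j)$ for each $j=1,2,\dots$. If the step with index $j$ has length at most $\hat r_j/4$, Lemma~\ref{lem:short}(iii) bounds the next one by
\[
3\hat r_j^3/(4\hat r_j)\le\hat r_{j+1}/4 .
\]
By induction, Lemma~\ref{lem:short} applies to all these steps. For $j=\lceil\log_2\log_2\kappa\rceil$, its part (ii) shows that the new point has
\[
\chi\le\tfrac23+\tfrac12\kappa\hat r_j+4\hat r_j^2\le\tfrac23+\tfrac1{24}+\tfrac1{144}<1 .
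\]
Hence $Q\le384G+\lceil\log_2\log_2\kappa\rceil+2$.

\emph{Lower bound.} For $\kappa\ge C'_q$, Lemma~\ref{lem:CDHS} gives $Q\ge c'_qG$. It suffices to show also that $Q\ge c''_q\log\log\kappa$ for some $c''_q>0$. We hide a sequence of signs and use a resisting oracle in the sense of \cite{NY}.

Fix a $C^\infty$ function $\varphi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Choose $B\ge1$ with $|\varphi^{(j)}|\le B^j$ for $0\le j\le q+1$, and set
\[
\beta:=\frac1{14(2B)^{q+1}},\qquad b_1:=1,\qquad b_{t+1}:=\beta b_t^{q+2}\le b_t/2 .
\]
Write $x=(\xi_1,\dots,\xi_n)$. For $\sigma\in\{-1,1\}^n$ put $\Pi_t(x):=\prod_{h<t}\varphi(\sigma_h\xi_h/b_h)$, so that $\Pi_1=1$. The problem associated with $\sigma$ has $m=1$, $K=\R_+$ and $p=2^n$ functions, indexed by $w\in\{-1,1\}^n$:
\[
f^w(x):=\sum_{t=1}^n\frac2{b_t}(\xi_t-w_tb_t)^2-g^w(x),\qquad
g^w(x):=7\sum_{t=1}^nb_tw_t\sigma_t\Pi_t(x).
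\]

\emph{(a) Membership in the class.} Let $t\ge2$ and $1\le j\le q+1$. Summing the bounds on the partial derivatives gives
\[
\|\nabla^j\Pi_t\|\le\Big(B\sum_{h<t}b_h^{-1}\Big)^j\le(2B/b_{t-1})^{q+1}.
\]
Therefore
\begin{equation}\label{eq:g}
\|\nabla^jg^w\|\le7\beta(2B)^{q+1}\sum_{t\ge2}b_{t-1}\le1 .
\end{equation}
Since $q\ge2$, the $q$th derivative of $f^w$ is $1$-Lipschitz. Also $\|\nabla^2f^w\|\le4/b_n+1\le5/b_n$. The quadratic part of $f^w$ is nonnegative and is at most $4$ at the origin, and $|g^w|\le14$. Thus $\Phi(0)-\inf\Phi\le32$.

The recursion gives $b_n\ge\beta^{(q+2)^n}$. Let $n$ be the largest integer with $5\beta^{-(q+2)^n}\le\kappa$. If $A_q\ge32$ is large enough, the problem belongs to $\mathcal F_q(G,1,\kappa)$ and $n\ge c''_q\log\log\kappa$.

\emph{(b) If $\chi(x)\le1$, then $\sigma_t\xi_t>0$ for all $t$.} Let $w$ minimize $f^w(x)$. Then $\|\nabla f^w(x)\|\le1$, and \eqref{eq:g} gives $4|\xi_t-w_tb_t|/b_t\le2$. That is,
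\begin{equation}\label{eq:box}
\tfrac12\le w_t\xi_t/b_t\le\tfrac32\qquad\text{for all }t.
\end{equation}
Up to terms independent of $w$, the value $f^w(x)$ equals
\[
-\sum_tw_t\big(4\xi_t+7b_t\sigma_t\Pi_t(x)\big).
\]
Suppose $\Pi_t(x)=1$. Since $|4\xi_t|\le6b_t$, the minimality of $w$ forces $w_t=\sigma_t$. By \eqref{eq:box}, $\sigma_t\xi_t/b_t\ge1/2$, and so $\Pi_{t+1}(x)=1$. The claim follows by induction from $\Pi_1=1$.

\emph{(c) The oracle.} When the $k$th query $x=(\xi_1,\dots,\xi_n)$ arrives, with $k\le n$, choose $\sigma_k$ so that $\sigma_k\xi_k\le0$. Every $\Pi_t$ with $t>k$ vanishes at $x$ together with all its derivatives. The answer therefore depends only on $\sigma_1,\dots,\sigma_k$, and it remains correct whatever the later signs are. For the resulting $\sigma$, part (b) shows that none of the first $n$ queries has $\chi\le1$. Thus $Q>n$.
\end{proof}

\begin{note}
For $m=p=1$, $O(G)$ queries suffice without any bound on the Hessian \cite{BGMST}. By Theorem~\ref{thm:opt}, set optimization admits no bound in terms of $\Gamma$, $L$ and $\varepsilon$ alone. For fixed $\Gamma,L,M$ and $\varepsilon\to0$, Algorithm~\ref{alg} is optimal up to a factor depending only on $q$ and $\eta$, without knowing these constants.
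\end{note}

\section{Future directions}\label{sec:fut}

The following questions remain open.
\begin{enumerate}[(i)]
\item Lemma~\ref{lem:short} relies on a global solution of \eqref{eq:sub}. We do not know whether an $O(\varepsilon^{-3/2})$ bound independent of $p$ is possible with subproblems solvable in polynomial time.
\item The logarithmic term in \eqref{eq:count} is larger than the doubly logarithmic term in Theorem~\ref{thm:opt}. The exact price of not knowing $L$ and $M$ is undetermined.
\item Since the bounds do not depend on $p$, they may extend to compact families of functions, given a suitable way of solving the subproblem.
\end{enumerate}

\end{document}
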